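# Learnability Implies Robustness: The Worst-Case Price of Imperfect Preferences in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for learning from imperfect feedback usually equal a perfect-feedback bound plus a multiple of the imperfection budget $\omega$. They have been proved one structure at a time: tabular, linear, kernel, low eluder dimension. We determine what holds without structure. Consider any class of $N$ preference-based RL models whose regret under perfect feedback is at most $\beta\sqrt n$ over $n$ episodes. We give an algorithm that does not know $\omega$ and has regret $\tilde O(\beta\sqrt{K\log N}+\beta\sqrt M\,\omega)$ over $K$ episodes with $M$ sources. For one source and known $\omega$, the worst minimax regret over all such classes is
$$\tilde\Theta\Big(\min\Big\{K,\ \beta\sqrt{K\,(1+\min\{\omega,\log N\})}+\beta\omega\Big\}\Big).$$
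Thus imperfection can act multiplicatively until it reaches $\log N$, even when it is fixed in advance, and it acts additively afterwards. These results charge each episode for its largest deviation. If only realized comparisons are charged, the worst case is $\tilde\Theta\big(\min\{K,\beta(K(1+\sqrt M\omega))^{1/2}\}\big)$ for every $M$. The results extend to slower learning rates.

## 1 Introduction

Reinforcement learning from human feedback (RLHF) optimizes a policy from comparisons between trajectories (Christiano et al., 2017). The annotators and reward models that supply these comparisons do not follow the intended objective exactly. Shi, Liang, Shroff and Swami (2026) model this with $M$ sources, each deviating from an ideal oracle by at most $\omega$ in total over $K$ episodes. When $\omega$ is known and the preference and transition classes have small eluder dimension, they obtain regret additive in $\omega$. They ask for a method that does not need to know $\omega$.

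Their result belongs to a long series of additive bounds for corrupted bandits and RL. Each uses the geometry of a particular class. This leaves a basic question open:

> If a problem can be learned from perfect feedback, how much can imperfect feedback cost?

We assume only that the class has $N$ models and that some algorithm has average regret $r(n)$ over $n$ episodes of perfect feedback. We study two ways of counting imperfection. The *uniform* budget charges each episode for the largest deviation over all comparisons. The *pathwise* budget charges only the comparison that occurs.

The answer is an exchange rate between imperfect and perfect episodes. Put
$$W=\sqrt M\,\omega,\qquad \Lambda=\log(eN),\qquad n_{\rm add}=\frac{K}{\Lambda+W^2/K},\qquad n_{\rm mul}=\frac{K}{1+W}.\tag{1}$$
Our contributions are as follows.

- **Every learnable class is robustly learnable.** Under an unknown uniform budget, regret $\tilde O(K\,r(n_{\rm add}))$ is achievable (Theorem 3). For $r(n)=\beta/\sqrt n$, this is additive in $\omega$. The reward and transition classes are arbitrary.

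- **A matching lower bound.** When $\omega$ is known, the effective number of episodes improves to $\max\{n_{\rm add},n_{\rm mul}\}$. For one source, this is optimal for all $K$, $\omega$, $N\ge8K$ and all regular $r$ (Theorem 2). In particular, there are classes with perfect-feedback regret $\sqrt K$ on which an oblivious source forces regret $\tilde\Omega(\sqrt{K\omega})$.

- **The pathwise budget.** Here the worst-case effective number of episodes is $n_{\rm mul}$, for every $M$. A black-box wrapper around the perfect-feedback algorithm attains it (Theorem 4).

- **The price of not knowing $\omega$.** An algorithm that improves on Theorem 3 at $\omega=0$ must lose a corresponding factor at a larger budget (Proposition 7).

For one source and $r(n)=\beta/\sqrt n$, the uniform budget has three regimes, each capped at $K$.

| Budget | Worst-case regret |
|---|---|
| $1\le\omega\le\log N$ | $\tilde\Theta(\beta\sqrt{K\omega})$ |
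| $\log N\le\omega\le\sqrt{K\log N}$ | $\tilde\Theta(\beta\sqrt{K\log N})$ |
| $\sqrt{K\log N}\le\omega$ | $\tilde\Theta(\beta\omega)$ |

Section 3 gives the model, Section 4 the algorithms, and Section 5 the results. The appendices contain the proofs.

## 2 Related Work

**Preference-based RL.** Chen et al. (2022) and Wang, Liu and Jin (2023) study general function approximation with a consistent oracle. Di, He and Gu (2025) treat linear dueling bandits with adversarial labels. Shi et al. (2026) introduce the model used here. They give a corruption term $\omega(d_T+d_P)$, where $d_T$ and $d_P$ are eluder dimensions, and a lower bound $\tilde\Omega(\max\{\sqrt{K/M},\omega\})$. Our assumptions involve no dimension.

**Additive bounds for structured classes.** Lykouris, Mirrokni and Paes Leme (2018) introduced corrupted stochastic bandits. Additive bounds followed for finitely many arms (Gupta et al., 2019), linear rewards (Bogunovic et al., 2021; He et al., 2022; Liu et al., 2024; Di and Gu, 2026), kernels (Bogunovic et al., 2022), and small eluder dimension (Ye et al., 2023). Our uniform and pathwise budgets are the weak and strong corruption measures of Liu et al. (2024). Wei, Dann and Zimmert (2022) remove knowledge of a weak budget by model selection, starting from an algorithm that is already robust. We start from one with no robustness.

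**Non-additive lower bounds.** Cai and Scarlett (2021) and Kang, Hsieh and Lee (2023) prove such bounds for nonparametric classes under strong corruption. Wei et al. (2022) prove a square-root lower bound for particular optimistic algorithms. Our main lower bound holds for all algorithms, under weak and oblivious corruption, on classes with $\sqrt K$ perfect-feedback regret. We know of no earlier result of this kind.

**General decision making.** The decision-estimation coefficient (DEC) relates regret to estimation for arbitrary classes (Foster et al., 2021, 2023). Chen and Rakhlin (2025) and Appel and Kosoy (2025) define robust versions for per-round constraints, such as contamination at a fixed rate. Their bounds involve the coefficient of the enlarged problem. Ours involve the regret of the uncorrupted problem and allow an unknown cumulative budget.

**Techniques we borrow.** Lemma 11 is a contrapositive form of the DEC lower bound of Foster, Golowich and Han (2023). Step 3 of our algorithm is defensive forecasting (Vovk et al., 2005), with a minimax argument in the style of Sandroni (2003). Appel and Kosoy (2025) also use a betting-based estimator. Sampling levels with geometric probabilities follows Lykouris et al. (2018) and Wei et al. (2022). We also use Scheffé sets (Devroye and Lugosi, 2001) and a soft-covering argument (Wyner, 1975).

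## 3 Problem Formulation

**Notation.** We write $\mathrm{TV}$ for total variation and $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. We use the standard inequalities $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}\le\chi^2$. Positive constants $c,C$ may change between lines and depend only on the number $\kappa$ below. The tilde notation hides these constants and powers of $\log K$, but never $\log N$. Throughout, $K\ge2$.

Consider episodic MDPs with horizon $H$ and finite, arbitrarily large, state and action spaces. Let $\Pi$ be the finite set of deterministic history-dependent policies. In episode $k$, the learner draws $\pi_k\in\Pi$. It observes a pair $z_k=(\tau_k,\tau_{k,0})$ of independent rollouts of $\pi_k$ and a reference policy $\pi_0$. Let $\mathcal Z$ be the set of possible pairs.

**Preference feedback.** A model $f$ specifies the law $P_f(\cdot\mid\pi)$ of the pair and an ideal preference probability $q_f:\mathcal Z\to[\kappa,1-\kappa]$, where $\kappa\in(0,1/4]$ is fixed. The usual example is $q_f(\tau,\tau_0)=\sigma(R_f(\tau)-R_f(\tau_0))$, with a logistic link and a bounded trajectory reward. The true model $f^*$ belongs to a known class $\mathcal F$ with $|\mathcal F|\le N$.

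### 3.1 Multi-Source Imperfect Preference Feedback

Before episode $k$, each source $m\in[M]$ selects a deviation function $\Delta_k^m:\mathcal Z\to\mathbb R$. It may depend on $f^*$ and on all earlier episodes. Let $\mathcal H_k$ denote the past together with these functions. Given $\mathcal H_k$, the learner's current choices and $z_k$, the $M$ labels are independent Bernoulli variables with means $q_{f^*}(z_k)+\Delta_k^m(z_k)\in[0,1]$. Their sum is $S_k$.

We require one of the following, for every source and every history:
$$\text{uniform budget:}\quad\sum_{k=1}^K\max_z|\Delta_k^m(z)|\le\omega;\qquad\quad\text{pathwise budget:}\quad\sum_{k=1}^K|\Delta_k^m(z_k)|\le\omega .$$
The first implies the second. Shi et al. (2026) impose their budget on every possible sequence of pairs. This is the uniform budget when the deviation functions are fixed in advance, and the pathwise budget when they may react to the history.

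Sources are *oblivious* if their deviation functions are fixed in advance, and *perfect* if these functions vanish.

### 3.2 Performance Metric

Let $V_f(\pi)=\mathbb E_{z\sim P_f(\cdot\mid\pi)}q_f(z)$ and $V_f^*=\max_\pi V_f(\pi)$. The regret is
$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big(V^*_{f^*}-V_{f^*}(\pi_k)\big).$$

**Definition 1 (Learning curve).** A function $r:(0,\infty)\to(0,\infty)$ is *regular* if $r$ is nonincreasing, $\sqrt x\,r(x)$ is nondecreasing, and $r(1)\ge1$. The class $\mathcal F$ *has learning curve $r$* if, for each integer $n\le K$, some algorithm $\mathsf A_n$ has $\mathrm{Reg}(n)\le n\,r(n)$ on every $f\in\mathcal F$ with $M$ perfect sources.

Examples of regular curves are $r(x)=\beta x^{-a}$ with $\beta\ge1$ and $0<a\le1/2$. Regularity gives
$$r(x/t)\le\sqrt t\,r(x)\quad(t\ge1),\qquad r(x)\ge\min\{1,x^{-1/2}\}.\tag{2}$$
We write
$$\Phi(x)=K\min\{1,r(x)\}.$$
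With perfect sources, the labels can be regenerated from their sum by a random arrangement. We may therefore assume that $\mathsf A_n$ reads only $(z_k,S_k)$. We define it arbitrarily on histories that are impossible under $\mathcal F$.

## 4 Algorithm Design

### 4.1 Certify-and-Bet

Running $\mathsf A_n$ on imperfect labels is unsafe, because a few biased labels may derail it. Our algorithm runs $\mathsf A_n$ only in simulation, against a forecast of the environment. Real data are used only to settle bets against that forecast.

An *environment* $g$ assigns to each $\pi$ a law $g(\pi)$ of $(z,S)\in\mathcal Z\times\{0,\dots,M\}$. We factor this law as $P_g(z\mid\pi)\,g(S\mid\pi,z)$, choosing the conditional law arbitrarily where $P_g$ vanishes. The set $\mathcal G$ of environments is a product of simplices. Each model $f$ is an environment with count law $\mathrm{Bin}_{q_f(z)}$, where $\mathrm{Bin}_q=\mathrm{Binomial}(M,q)$.

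Put $V_g(\pi)=\mathbb E_{g(\pi)}[S/M]$ and $V_g^*=\max_\pi V_g(\pi)$. For a distribution $p$ on $\Pi$, put
$$V_g(p)=\mathbb E_{\pi\sim p}V_g(\pi),\qquad h_p^2(g,g')=\mathbb E_{\pi\sim p}h^2(g(\pi),g'(\pi)).$$
Then $|V_g(p)-V_{g'}(p)|\le h_p(g,g')$.

Assume $K\ge\Lambda$, since the guarantee is otherwise trivial. Define levels $j=0,\dots,J$ by
$$J=\lfloor\log_4(K/\Lambda)\rfloor,\qquad\eta_j=2^{-j},\qquad r_j=r(4^j),\qquad\alpha_j=\frac{2^j}{2^{J+1}-1}.$$
The $\alpha_j$ sum to one and satisfy
$$\eta_J/2\le\alpha_j\eta_j\le\eta_J.\tag{3}$$

> **Algorithm 1: Certify-and-Bet**
>
> Give each $f\in\mathcal F$ wealth $X_1(f)=1/|\mathcal F|$. For $k=1,\dots,K$:
>
> 1. Compute a distribution $\nu_k$ over forecasts that satisfies (7).
> 2. Draw $g_k\sim\nu_k$ and $j_k\sim\alpha$ independently. Draw $\pi_k\sim p_{g_k,j_k}$, defined in Step 1.
> 3. Execute $\pi_k$ and observe $(z_k,S_k)$.
> 4. Set $X_{k+1}(f)=X_k(f)\,b_{f,g_k,j_k}(\pi_k,z_k,S_k)$, using (5).

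**Step 1: Certificates from simulation.** For a forecast $g$, let $\bar q(\pi,z)$ minimize $\mathrm{TV}(\mathrm{Bin}_q,g(\cdot\mid\pi,z))$ over $q\in[\kappa,1-\kappa]$. Let $\bar g$ have pair law $P_g$ and count law $\mathrm{Bin}_{\bar q(\pi,z)}$. Simulating $\mathsf A_{4^j}$ in $\bar g$, as in Lemma 11, gives a distribution $p_{g,j}$ on $\Pi$ such that, for all $f\in\mathcal F$,
$$V^*_{\bar g}-V_{\bar g}(p_{g,j})\le5r_j,\qquad\quad V_f^*\ge V_{\bar g}^*+4r_j\ \Longrightarrow\ h_{p_{g,j}}(f,\bar g)\ge\eta_j/12.\tag{4}$$
So $p_{g,j}$ is nearly optimal for the forecast, and it exposes every model that offers much more.

**Step 2: Bets with capped size.** Fix $f,g,j$. Let
$$d(\pi,z)=\mathrm{TV}\big(\mathrm{Bin}_{q_f(z)},g(\cdot\mid\pi,z)\big),$$
and choose a set of counts $A=A(\pi,z)$ with $\mathrm{Bin}_{q_f(z)}(A)-g(A\mid\pi,z)=d(\pi,z)$. Put
$$D^2=\mathbb E_{\pi\sim p_{g,j}}\mathbb E_{z\sim P_f(\cdot\mid\pi)}\,d(\pi,z)^2,\qquad\theta=\min\{1,\eta_j/D\},$$
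with $\theta=1$ if $D=0$. The payoff of model $f$ is
$$b_{f,g,j}(\pi,z,S)=\frac{2P_f(z\mid\pi)}{P_f(z\mid\pi)+P_g(z\mid\pi)}\Big(1+\frac\theta2\,d(\pi,z)\big(\mathbf 1\{S\in A\}-g(A\mid\pi,z)\big)\Big),\tag{5}$$
where $0/0=1$. The first factor bets on the trajectories, and the second on the labels. Under $g$, the second factor has conditional mean one. Since $2xy/(x+y)\le(x+y)/2$,
$$\mathbb E_{(z,S)\sim g(\pi)}\,b_{f,g,j}(\pi,z,S)\le1\quad\text{for every }\pi.\tag{6}$$

The cap $\theta$ limits the root-mean-square stake at level $j$ to $\eta_j$. Levels with large stakes are rarely drawn. By (3), all levels are equally exposed to a deviation chosen before the draw. This makes the loss linear in the budget, however the budget is scheduled.

**Step 3: A forecast that the bettors cannot exploit.** Let $\mu_k(f)=X_k(f)/\sum_{f'}X_k(f')$, and define
$$F_k(g,g')=\sum_j\alpha_j\,\mathbb E_{\pi\sim p_{g,j}}\mathbb E_{(z,S)\sim g'(\pi)}\sum_f\mu_k(f)\,b_{f,g,j}(\pi,z,S).$$
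Choose a finitely supported distribution $\nu_k$ on $\mathcal G$ with
$$\mathbb E_{g\sim\nu_k}F_k(g,g')\le1+1/K\quad\text{for all }g'\in\mathcal G.\tag{7}$$
Lemma 12 shows that one exists. No step uses $\omega$. We make no claim of computational efficiency for Algorithm 1.

### 4.2 Median-of-Copies

The second algorithm knows $\omega$ and uses $\mathsf A_n$ as a black box. Let $C_0=\sqrt{2/(\kappa(1-\kappa))}$, and let $U$ be the smallest odd integer that is at least $5(C_0W+\log K)$. If $U>K$, play arbitrarily. Otherwise put $n=\lfloor K/U\rfloor$ and $B=18\,n\,r(n)$.

> **Algorithm 2: Median-of-Copies**
>
> Repeat the following phase until $K$ episodes have been played.
>
> 1. Start $U$ independent copies of $\mathsf A_n$, all active. The score of a copy is the sum of $S_k/M$ over its own episodes.
> 2. Perform $n$ sweeps. In a sweep, each active copy plays one episode.
> 3. After each sweep, find the $\frac{U+1}2$-th largest active score. Deactivate every copy that is more than $2B$ below it.

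At least $(U+1)/2$ copies remain active throughout a phase.

## 5 Theoretical Results

### 5.1 Lower Bounds

**Theorem 2 (Lower bounds).** Let $r$ be regular, $N\ge8K$ and $\omega\ge0$. In each case below, there is a class of at most $N$ models with learning curve $r$ such that every algorithm, even one that knows $\omega$, has
$$\mathrm{Reg}(K)\ge c\,\Phi(x)/\log^{3/2}K$$
on some instance.

- (a) Uniform budget, $M=1$, and $x=\max\{n_{\rm add},n_{\rm mul}\}$.
- (b) Uniform budget, any $M$, and $x=K/(1+W^2/K)$.
- (c) Pathwise budget, any $M$, and $x=n_{\rm mul}$.

The classes have $H=2$, known transitions, and logistic preferences in $[1/4,3/4]$. In (a) and (b), the sources are oblivious.

Part (a) is the main case. In its construction, a good policy is a record of $n$ consecutive questions and answers, each question depending on all earlier ones. Perfect labels produce a valid record in $n$ episodes without identifying the model. A short burst of biased labels looks like ordinary noise, yet it spoils every record that advances through it. The proof shows that the learner cannot escape these bursts before it has about $\log N$ nats of information on the model. See Appendix A.

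### 5.2 Regret Upper Bounds

**Theorem 3 (Unknown uniform budget).** Suppose $|\mathcal F|\le N$ and $\mathcal F$ has a regular learning curve $r$. For every uniform budget $\omega$, Algorithm 1 satisfies
$$\mathrm{Reg}(K)\le C\log K\cdot\Phi(n_{\rm add}).$$
In particular, if $r(x)=\beta/\sqrt x$, then
$$\mathrm{Reg}(K)\le C\beta\log K\,\big(\sqrt{K\log(eN)}+\sqrt M\,\omega\big).\tag{8}$$

Bound (8) applies to every finite class. If $\mathfrak R_0(n)$ is its perfect-feedback minimax regret, take $\beta=\max\{1,\max_{n\le K}\mathfrak R_0(n)/\sqrt n\}$. See Appendix B for the proof.

**Theorem 4 (Known pathwise budget).** Suppose $\mathcal F$, of any size, has a regular learning curve $r$. Under a known pathwise budget $\omega$, Algorithm 2 satisfies
$$\mathrm{Reg}(K)\le C\sqrt{\log K}\cdot\Phi(n_{\rm mul}).$$

See Appendix C for the proof. A uniform budget is also a pathwise budget, so Theorems 2–4 and (2) give the following.

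**Corollary 5 (The worst-case law).** Let $r$ be regular, $N\ge8K$, and $\omega$ known. Consider the supremum of the minimax regret over classes with at most $N$ models and learning curve $r$.

- Under the uniform budget, it is $\tilde\Theta\big(\Phi(\max\{n_{\rm add},n_{\rm mul}\})\big)$ when $M=1$. The same holds for every $M$ when $W^2\ge K\Lambda$.
- Under the pathwise budget, it is $\tilde\Theta(\Phi(n_{\rm mul}))$ for every $M$.

For $M=1$ and $\omega\le K$, we have $K/\max\{n_{\rm add},n_{\rm mul}\}\asymp1+\min\{\omega,\log N\}+\omega^2/K$. This gives the formula in the abstract.

Two consequences follow for one source. First, the factor $\sqrt{\log N}$ in (8) is necessary already at $\omega=\log N$. Specialized algorithms avoid it on structured classes, but no general theorem can. Second, taking $\log N\ge K$ shows that Algorithm 2 is optimal, up to logarithms, among reductions whose guarantees do not depend on the class size.

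The next corollary separates the cost of learning preferences from costs that additional sources do not reduce.

**Corollary 6 (Gains from multiple sources).** Let $a,b\ge1$. Suppose that for each $M'\le M$, the class has learning curve $\sqrt{(a/M'+b)/x}$ with $M'$ perfect sources. Under an unknown uniform budget, one can achieve
$$\mathrm{Reg}(K)=\tilde O\Big(\sqrt{(a/M+b)\,K\log(eN)}+\sqrt{a+b}\ \omega\Big).$$

*Proof.* Use only $M'=\min\{M,\lceil a/b\rceil\}$ sources. Then $\beta^2=a/M'+b\le a/M+2b$ and $M'\beta^2\le2a+b$. Apply (8). ∎

### 5.3 Unknown Imperfection Budget

For small budgets, Algorithm 2 improves on Algorithm 1 by using $\omega$. This knowledge is necessary.

**Proposition 7 (Price of adaptation).** Let $M=1$, let $r$ be regular, and let $C\log^3K\le\log N\le\omega\le K$ for a sufficiently large $C$. There is a class of at most $N$ models with learning curve $3r$ on which every algorithm satisfies at least one of the following.

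- Its regret is $\tilde\Omega\big(\frac{\log N}{\omega}\Phi(K/\omega)\big)$ on an instance with a perfect source.
- Its regret is $\tilde\Omega(\Phi(K/\omega))$ on an instance with uniform budget $\omega$.

For example, take $r(x)=\beta/\sqrt x$ and $\omega=t^2\log N\le K/\beta^2$. The two quantities are $\beta\sqrt{K\log N}/t$ and $t\beta\sqrt{K\log N}$. Up to logarithms, saving a factor $t$ in the first term of (8) therefore costs a factor $t$ at another budget. For the pathwise budget, adaptation is already known to fail in linear bandits (Bogunovic et al., 2021; He et al., 2022).

## 6 Conclusion and Future Work

Under the uniform budget, $\sqrt K$ regret with perfect feedback implies an additive robustness guarantee for every finite class. The budget need not be known. The cost is a factor $\sqrt{\log N}$, which is necessary in general. Under the pathwise budget, additivity requires further structure, even for classes of size $O(K)$.

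Several questions remain. For $M>1$ and $W<\sqrt{K\Lambda}$, we have not determined the exact uniform-budget law. Our law is a worst case over classes, and individual classes can be easier. Regular curves exclude regret below $\sqrt K$, which can occur with known transitions and many sources. Finally, it would be useful to identify classes for which Algorithm 1 can be implemented efficiently.

## Appendix A. Proofs of Theorem 2 and Proposition 7

Put $\ell=\lceil\log(40K)\rceil$. In this appendix, labels take values $\pm1$, and the *bias* of a label is its mean. We repeatedly use the Azuma–Hoeffding inequality: a sum of $t$ signs exceeds the sum of their conditional means by at least $a$ with probability at most $e^{-a^2/(2t)}$. The same bound holds for the lower tail.

In all constructions, the learner chooses one action, sees a random state with a known law, and takes an irrelevant second action. The reference policy plays a dummy action with reward zero. Any preference probability $q\in[1/4,3/4]$ is then realized by the reward $\sigma^{-1}(q)$.

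### A.1 A Common Reduction

For an integer $n\le K$, put $\gamma=\min\{1/4,r(n)/2\}$. In the models below, some actions are *winners* and have value $1/2+\gamma$. All other actions have value in $[1/2,1/2+\gamma/2]$.

Call $n$ *attainable* if there is such a class, of size at most $N$, with two properties.

1. If $n<K$, some procedure outputs a winner with probability at least $1-1/K$ after $n$ episodes with perfect sources. We call it a *finder*.
2. For every learner, there are a model and sources within the budget under which, with probability at least $1/2$, no winner is played.

**Lemma 8.** If some $n\le C\ell^3(1+x)$ is attainable, then the conclusion of Theorem 2 holds for $x$.

*Proof.* Run the finder and then repeat its output. If $n=K$, play arbitrarily. The regret over $t\le K$ episodes is at most
$$\gamma\min\{t,n\}+\gamma t/K\le r(n)\min\{t,n\}\le t\,r(t).$$
The last step uses that $r$ is nonincreasing and $t\,r(t)$ is nondecreasing. So the class has learning curve $r$.

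Property 2 forces regret at least $K\gamma/4$. By (2), $\gamma\ge c\min\{1,r(x)\}/\ell^{3/2}$. ∎

### A.2 Parts (b) and (c)

Let $d=\lceil\log_2(4K)\rceil$. Models are indexed by $\vartheta\in\{\pm1\}^d$, so there are at most $8K$ of them. Each vector in $\{\pm1\}^d$ is an action, called a guess. The guess $\vartheta$ is the winner, and all other guesses have bias zero.

One further action is a *probe*. It produces a uniform coordinate $i$, a uniform sign $\varsigma$, and a flag that is on with probability $\lambda$, all independent. Its bias is $\varepsilon\varsigma\vartheta_i$ if the flag is on, and zero otherwise. Its value is therefore $1/2$.

If all labels were fair, the learner's guesses would be independent of $\vartheta$. They would include a uniformly chosen $\vartheta$ with probability at most $K/2^d\le1/4$. The real interaction can be coupled with this fair one until the learner plays the winner or receives a biased probe label. In particular, taking $\varepsilon=0$ shows that $n=K$ is always attainable. This settles $\omega=0$, so assume $\omega>0$.

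Suppose $0<M\varepsilon^2\le1$. The finder probes $n$ times. It estimates $\vartheta_i$ by a majority vote of the labels, multiplied by $\varsigma$, on flagged probes with coordinate $i$. Given $t$ such probes, it errs with probability at most $e^{-tM\varepsilon^2/2}$. Averaging over $t\sim\mathrm{Binomial}(n,\lambda/d)$ gives at most $e^{-n\lambda M\varepsilon^2/(4d)}$. Hence it suffices to take
$$n=\big\lceil4d\log(dK)/(\lambda M\varepsilon^2)\big\rceil.$$
If this exceeds $K$, we use the class with $n=K$ and $\varepsilon=0$ instead.

**Part (b).** Take $\lambda=1$ and $\varepsilon=\min\{\omega/K,1/(2\sqrt M)\}$. The sources always remove the probe bias, at uniform cost $K\varepsilon/2\le\omega$. So some
$$n\le C\ell^2\big(1+\min\{K,K^2/W^2\}\big)\tag{9}$$
is attainable. Lemma 8 proves (b).

**Part (c).** Take $\varepsilon=1/(2\sqrt M)$ and $\lambda=\min\{1,W/K\}$. The sources remove the probe bias for as long as they can afford it. Each flagged probe costs $\varepsilon/2$, so they can afford $\lfloor4W\rfloor$ of them.

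The expected number of flagged probes is at most $W$. It exceeds $4W$ with probability at most $1/4$. By the coupling, no winner is played with probability at least $1/2$ on average over $\vartheta$. So some $n\le C\ell^2(1+\min\{K,K/W\})$ is attainable, and Lemma 8 proves (c).

### A.3 The Chain Construction

Now let $M=1$. Put $w=1024\ell$, and let $n\le K$ be a multiple of $w$ with $n\ge128w\ell$. Put $\varepsilon=\sqrt{512\ell/n}\le1/16$. Let $\mathcal X$ be a set of $20K^3$ *tags*.

**Models.** A *list* is a sequence $v=((x_1,\zeta_1),\dots,(x_i,\zeta_i))$ of length $0\le i\le n$, with entries in $\mathcal X\times\{\pm1\}$. A *cell* is a pair $(v,x)$ with $|v|<n$ and $x\in\mathcal X$. A model is a pair $(s,u)$ of functions from cells to $\{\pm1\}$. Apart from the dummy action, there are three kinds of action.

- A *probe* is a list $v$ with $|v|<n$. It produces a uniform tag $x$ and an independent uniform sign $\varsigma$. Its bias is $\varsigma\varepsilon s(v,x)$, so its value is $1/2$. Its *signed label* $y$ is the label multiplied by $\varsigma$.
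- The *safe action* has value $1/2+\gamma/2$ in every model.
- A *submission* is a list $v$ of length $n$. Its cells $c_i=(v_{<i},x_i)$, $i\in[n]$, are distinct. It has bias $2\gamma$ if it is a winner, and zero otherwise.

Split $[n]$ into consecutive blocks of length $w$. A submission is a winner if
$$\sum_{i=1}^n\zeta_is(c_i)\ge\frac{15}{16}\varepsilon n\tag{10}$$
and
$$\sum_{i\in I}\zeta_iu(c_i)\le\frac w8\quad\text{for every block }I.\tag{11}$$

**The finder.** Start with the empty list. Probe the current list, append $(x,y)$, and repeat $n$ times.

For every $(s,u)$, each term in (10) has conditional mean $\varepsilon$. So (10) fails with probability at most $e^{-\varepsilon^2n/512}=e^{-\ell}$. Each term in (11) has conditional mean at most $1/16$. So a given block fails with probability at most $e^{-w/512}=e^{-2\ell}$. The total failure probability is at most $2e^{-\ell}\le1/K$. In particular, every model has a winner.

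**The source.** An *instance* is a triple $\xi=(s,u,\mathcal C)$ with $\mathcal C\subseteq[K]$. In episodes belonging to $\mathcal C$, the source replaces every probe bias by $\varsigma u(v,x)/2$. It makes no other change. This source is oblivious and has uniform budget at most $|\mathcal C|$.

Let $f_0$ be the additional model in which all probes and submissions have bias zero. Let $\mathbb P_0$ be the law of the interaction under $f_0$ with a perfect source.

**Lemma 9.** There is an absolute constant $C_1\ge2^{17}$ with the following property. For every $Q\in[n,K]$, there are instances $\xi_1,\dots,\xi_{N_0}$, each with budget at most $C_1\ell^3K/n$, such that $\log N_0\le C_1\ell^3Q/n$ and every learner satisfies
$$\frac1{N_0}\sum_{i=1}^{N_0}\mathbb P_{\xi_i}(\text{no winner is played})\ \ge\ 0.6\,\big(\mathbb P_0(\text{at most }Q\text{ probes})-0.1\big).$$

*Proof.* We first analyze a prior with independent signs, and then replace it by a small sample.

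*Step 1: Bursts at all time scales.* Put $\rho=4w\ell/n\le1$. For $j=0,\dots,\lceil\log_2K\rceil$ and integers $a\ge0$, select the window $(a2^j,(a+2)2^j]$ independently with probability $\rho$. Let $\mathcal C$ be the union of the selected windows, intersected with $[K]$. There are at most $2\ell$ scales, so each episode lies in $\mathcal C$ with probability at most $4\ell\rho$.

Consider a fixed family of at least $n/(2w)$ disjoint nonempty intervals in $[K]$. Assign an interval to $(j,a)$ if its size lies in $(2^{j-1},2^j]$ and its first point lies in $(a2^j,(a+1)2^j]$. The interval is contained in window $(j,a)$. By disjointness, at most two intervals receive the same pair. Hence the probability that no interval is contained in $\mathcal C$ is at most $e^{-\rho n/(4w)}=e^{-\ell}$.

Now condition on $|\mathcal C|\le8\ell\rho K=2^{15}\ell^3K/n$. This event has probability at least $1/2$. Under the conditioned law:

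- (i) Any fixed family as above has a member contained in $\mathcal C$, except with probability $2e^{-\ell}$.
- (ii) Any fixed set of at most $Q$ episodes has at most $J_0=80\ell\rho Q$ members in $\mathcal C$, except with probability $0.1$. This follows from Markov's inequality.

Let $\mu$ be the prior that draws $\mathcal C$ from this law and, independently, draws all values of $s$ and $u$ as independent fair signs.

*Step 2: The posterior.* A transcript $T$ records all $K$ actions, states and labels. Call $T$ *fresh* if each tag produced by a probe differs from all tags produced earlier, and from all tags listed in the current or earlier actions. Each probe must avoid at most $2K^2$ tags. So $\mathbb P_0(T\text{ is not fresh})\le0.1$.

Fix a fresh $T$ with at most $Q$ probes. Write $c^{(k)}$ and $y_k$ for the cell and signed label of a probe in episode $k$. Define
$$\mathcal L_\xi(T)=\prod_{\text{probes }k\notin\mathcal C}\big(1+\varepsilon y_ks(c^{(k)})\big)\prod_{\text{probes }k\in\mathcal C}\big(1+\tfrac12y_ku(c^{(k)})\big).$$
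If $T$ contains no winner of $\xi$, then for every learner,
$$\mathbb P_\xi(T)=\mathbb P_0(T)\,\mathcal L_\xi(T).\tag{12}$$

The probed cells are distinct. So for each $\mathcal C$, the mean of $\mathcal L_\xi(T)$ over $(s,u)$ is one. Therefore $\mu_T(\xi)=\mu(\xi)\mathcal L_\xi(T)$ is a probability distribution, and $\mathcal C$ has the same law under $\mu_T$ as under $\mu$.

Given $\mathcal C$, all signs remain independent under $\mu_T$. Their means are zero, with these exceptions:
$$\mathbb E\,s(c^{(k)})=\varepsilon y_k\quad(k\notin\mathcal C),\qquad\quad\mathbb E\,u(c^{(k)})=y_k/2\quad(k\in\mathcal C).$$

*Step 3: Every submission is unlikely to win.* Fix a submission. Call position $i$ *honest* if $c_i$ was probed in $T$ and its signed label was $\zeta_i$.

Suppose first that at most $7n/8$ positions are honest. Given $\mathcal C$, an honest term in (10) has mean at most $\varepsilon$, and every other term has mean at most zero. So (10) holds with $\mu_T$-probability at most $e^{-\varepsilon^2n/512}=e^{-\ell}$.

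Suppose instead that more than $7n/8$ positions are honest. Then at least $n/(2w)$ blocks each have at least $3w/4$ honest positions. For each such block, take the smallest interval of episodes containing the probes of its honest positions.

These intervals are disjoint. Indeed, if $i<i'$ are honest, then the action that probes $c_{i'}$ lists the tag $x_i$. By freshness, that action comes strictly after the probe of $c_i$.

By (i), one of these intervals lies in $\mathcal C$, except with probability $2e^{-\ell}$. Given such a $\mathcal C$, the sum in (11) for the corresponding block has mean at least $\frac12(\frac{3w}4-\frac w4)=\frac w4$. So (11) holds with conditional probability at most $e^{-w/128}\le e^{-\ell}$.

In both cases, the submission wins with probability at most $3e^{-\ell}$. Since $T$ contains at most $K$ submissions,
$$\mu_T(T\text{ contains a winner})\le3Ke^{-\ell}\le0.1.$$

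*Step 4: Passing to few instances.* Suppose at most $J_0$ probes of $T$ lie in $\mathcal C$. Then
$$\mathbb E_{\mu_T}[\mathcal L_\xi(T)\mid\mathcal C]=\mathbb E_\mu[\mathcal L_\xi(T)^2\mid\mathcal C]\le(1+\varepsilon^2)^Q(5/4)^{J_0}\le e^{J_0},$$
because $Q\varepsilon^2\le J_0/2$. By (ii) and Markov's inequality, $\mu_T(\mathcal L_\xi(T)>10e^{J_0})\le0.2$. Define
$$Z_\xi(T)=\mathcal L_\xi(T)\,\mathbf 1\{T\text{ contains no winner of }\xi,\ \mathcal L_\xi(T)\le10e^{J_0}\}.$$
Then $0\le Z_\xi(T)\le10e^{J_0}$ and $\mathbb E_\mu Z_\xi(T)\ge0.7$.

Draw $\xi_1,\dots,\xi_{N_0}$ independently from $\mu$. By Hoeffding's inequality, the average of $Z_{\xi_i}(T)$ is below $0.6$ with probability at most $\exp(-N_0e^{-2J_0}/5000)$.

There are at most $e^{CK^3}$ transcripts. Take $N_0=\lceil C'K^3e^{2J_0}\rceil$ with $C'$ large. By a union bound, some sample has average at least $0.6$ for every fresh $T$ with at most $Q$ probes. This sample does not depend on the learner.

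Since $J_0=320w\ell^2Q/n\ge\ell$, we have $\log N_0\le C_1\ell^3Q/n$. Finally, (12) gives $\mathbb P_\xi(T,\text{ no winner})\ge\mathbb P_0(T)Z_\xi(T)$. Averaging over the sample and summing over these transcripts proves the lemma. ∎

### A.4 Part (a)

If $\omega=0$, use $n=K$ in Lemma 8. Otherwise put $k_0=\min\{\omega,\log N,K\}$.

If $k_0\ge2C_1\ell^3$, let $n$ be the smallest multiple of $w$ that is at least $C_1\ell^3K/k_0$. Then $128w\ell\le n\le2C_1\ell^3K/k_0\le K$. Lemma 9 with $Q=K$ gives at most $N$ instances, each with budget at most $\omega$. On average over them, no winner is played with probability at least $0.54$. So $n$ is attainable, using the models of these instances.

If $k_0<2C_1\ell^3$, use $n=K$. In both cases, some $n\le2C_1\ell^3K/k_0$ is attainable. Taking the smaller of this value and (9), some
$$n\le C\ell^3\Big(1+\min\Big\{K,\ \frac K{\min\{\omega,\log N\}},\ \frac{K^2}{\omega^2}\Big\}\Big)$$
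is attainable. For $x=\max\{n_{\rm add},n_{\rm mul}\}$,
$$K/x=\min\{1+\omega,\ \Lambda+\omega^2/K\}\le1+\min\{\omega,\log N\}+\omega^2/K.$$
So the three-term minimum above is at most $3x$. Lemma 8 completes the proof of Theorem 2. ∎

### A.5 Proof of Proposition 7

Choose the constant in the proposition so that $\log N\ge4C_1\ell^3$. Let $n$ be the smallest multiple of $w$ that is at least $C_1\ell^3K/\omega$, and let $Q=K\log N/(2\omega)$. Then $n\le Q\le K$, and Lemma 9 gives $N_0\le\sqrt N$. The class consists of the models of these instances together with $f_0$.

With a perfect source, run the finder, and then run Exp3 on its output and the safe action. On two arms, Exp3 has expected pseudo-regret at most $\sqrt{4t\log2}\le2\sqrt t$ over $t$ rounds (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Under $f_0$, the safe action is optimal. As in Lemma 8, the regret on every model is thus at most $t\,r(t)+2\sqrt t\le3t\,r(t)$.

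Under $f_0$, each probe costs $\gamma/2$. If a learner has regret at most $\gamma Q/4$ there, it makes at most $Q$ probes with probability at least $1/2$. By Lemma 9, on some instance it then plays no winner with probability at least $0.24$. Its regret on that instance is at least $0.12\gamma K$.

By (2), $\gamma K\ge c\,\Phi(K/\omega)/\ell^{3/2}$. The two alternatives follow. ∎

## Appendix B. Proof of Theorem 3

### B.1 Multi-Source Counts

Put $v=\kappa(1-\kappa)$, so that $C_0=\sqrt{2/v}$.

**Lemma 10.** Let $q,q'\in[\kappa,1-\kappa]$.

- (a) Let $P$ be the law of a sum of independent Bernoulli variables with means $q+\Delta^1,\dots,q+\Delta^M$. Put $\bar\Delta=\frac1M\sum_m|\Delta^m|$ and $x=M\bar\Delta^2/v$. Then $\chi^2(P\|\mathrm{Bin}_q)\le e^x-1$ and $h(P,\mathrm{Bin}_q)\le C_0\sqrt M\,\bar\Delta$.
- (b) $h(\mathrm{Bin}_q,\mathrm{Bin}_{q'})\le(4/v)\,\mathrm{TV}(\mathrm{Bin}_q,\mathrm{Bin}_{q'})$.

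*Proof.* (a) Put $\delta_m=\Delta^m/\sqrt{q(1-q)}$ and $\varphi_m(y)=(y_m-q)/\sqrt{q(1-q)}$ for $y\in\{0,1\}^M$. Relative to independent $\mathrm{Bernoulli}(q)$ labels, the labels have density $\prod_m(1+\delta_m\varphi_m)$. The products $\prod_{m\in I}\varphi_m$, for $I\subseteq[M]$, are orthonormal.

Permute the labels uniformly at random. The coefficient of each product of degree $j$ becomes the average of $\prod_{m\in I}\delta_m$ over sets of size $j$. By Maclaurin's inequality, its absolute value is at most $(\bar\Delta/\sqrt v)^j$. The sum is a function of the permuted labels, so
$$\chi^2(P\|\mathrm{Bin}_q)\le\sum_{j\ge1}\binom Mj(\bar\Delta^2/v)^j\le e^x-1.$$
Hence $h^2\le\min\{2,e^x-1\}\le2x$.

(b) Put $x=M(q-q')^2/v$, and suppose first that $0<x\le1$. Let $Y=S-Mq$. Its fourth moment under $\mathrm{Bin}_q$ is at most $M^2$. Two applications of Cauchy–Schwarz and part (a) give
$$M^2(q-q')^2\le2\,\mathrm{TV}\cdot\sum_S|\mathrm{Bin}_{q'}(S)-\mathrm{Bin}_q(S)|\,Y^2\le2\,\mathrm{TV}\cdot\sqrt{2x}\,M.$$
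So $\mathrm{TV}\ge v\sqrt{x/8}$, while $h\le\sqrt{2x}$. This proves the claim for $x\le1$.

The distance $\mathrm{TV}(\mathrm{Bin}_q,\mathrm{Bin}_{q'})$ is attained on a tail event, and tail probabilities are monotone in the parameter. It therefore does not decrease as $q'$ moves away from $q$. For $x>1$, we obtain $\mathrm{TV}\ge v/\sqrt8$, while $h\le\sqrt2$. ∎

Let $c_k(z)$ be the total variation between the count law in episode $k$, given $\mathcal H_k$ and $z$, and $\mathrm{Bin}_{q_{f^*}(z)}$. Put $\bar c_k=\max_zc_k(z)$. By Lemma 10(a),
$$\sum_k\bar c_k\le C_0W\quad\text{(uniform budget)},\qquad\sum_kc_k(z_k)\le C_0W\quad\text{(pathwise budget)}.\tag{13}$$

### B.2 Step A: Existence of Certificates

**Lemma 11.** Let $n\le K$ and $\rho=r(n)$. For every environment $g$, there is a distribution $p$ on $\Pi$ such that:

- $V_g^*-V_g(p)\le5\rho$;
- every $f\in\mathcal F$ with $V_f^*\ge V_g^*+4\rho$ has $h_p^2(f,g)>1/(128n)$.

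Applying the lemma to $\bar g$ with $n=4^j$ gives (4).

*Proof.* For a run of $\mathsf A_n$, put $G_t=\sum_{i\le t}(V_g^*-V_g(\pi_i))$. Let $T$ be the first $t$ with $G_t\ge4n\rho$, or $n$ if there is none.

Run $\mathsf A_n$ in $g$ through episode $T$, and play a $g$-optimal policy in the remaining $n-T$ episodes. Let $p$ be the law of the policy in a uniformly chosen episode. Since $\rho\ge n^{-1/2}$,
$$V_g^*-V_g(p)=\mathbb E_gG_T/n\le4\rho+1/n\le5\rho.$$

Suppose that some $f\in\mathcal F$ has $V_f^*\ge V_g^*+4\rho$ and $h_p^2(f,g)\le1/(128n)$. Put $a_t=h^2(f(\pi_t),g(\pi_t))$ and $E=\{\sum_{t\le T}a_t\le1/32\}$. Then $\mathbb E_g\sum_{t\le T}a_t\le1/128$, so $\mathbb P_g(E)\ge3/4$.

Consider a truncated experiment. It stops after episode $T$, or earlier if the selected policy would bring $\sum a_t$ above $1/32$. In the latter case, that policy is not executed. The truncated transcript determines $E$.

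Let $g'=(f+g)/2$. For any laws $P$ and $Q$,
$$\mathrm{KL}\Big(P\,\Big\|\,\frac{P+Q}2\Big)\le\sum\frac{(P-Q)^2}{2(P+Q)}\le h^2(P,Q).$$
By the chain rule, the truncated laws under $f$ and under $g$ each have divergence at most $1/32$ from the truncated law under $g'$. By Pinsker's inequality, each is within total variation $1/8$ of it. Hence $\mathbb P_f(E)\ge1/2$.

On $E$, Cauchy–Schwarz gives $\sum_{t\le T}|V_f(\pi_t)-V_g(\pi_t)|\le\sqrt{n/32}\le n\rho$. Therefore
$$\sum_{t\le T}\big(V_f^*-V_f(\pi_t)\big)\ge4\rho T+G_T-n\rho\ge3n\rho,$$
because either $T=n$ or $G_T\ge4n\rho$. So $\mathsf A_n$ has regret at least $1.5n\rho$ on $f$, a contradiction. ∎

### B.3 Step B: The Wealth Is Bounded

**Lemma 12.** A distribution satisfying (7) exists in every episode, and
$$\mathbb E\sum_{k=1}^K\log b_{f^*,g_k,j_k}(\pi_k,z_k,S_k)\le\Lambda.$$

*Proof.* The realized payoffs of $f^*$ are bounded away from zero, so $\mu_k$ is well defined and their logarithms are integrable.

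For each $g$, the function $F_k(g,\cdot)$ is affine and continuous. By (6), $F_k(g,g)\le1$. Hence the open sets $\{g':F_k(g,g')<1+1/K\}$ cover the compact set $\mathcal G$. Take a finite subcover, indexed by $g^1,\dots,g^t$. Then
$$\max_{g'\in\mathcal G}\min_iF_k(g^i,g')\le1+1/K.$$
The minimax theorem for a bilinear function on two polytopes gives a distribution on $g^1,\dots,g^t$ that satisfies (7).

Given $\mathcal H_k$, the actual law of $(z_k,S_k)$, as a function of the policy, is a fixed member of $\mathcal G$. So (7) implies
$$\mathbb E\sum_fX_{K+1}(f)\le(1+1/K)^K\le e.$$
Jensen's inequality gives $\mathbb E\log X_{K+1}(f^*)\le1$. The claim follows from $X_1(f^*)\ge1/N$. ∎

### B.4 Step C: The True Model Profits from Forecast Errors

Define
$$\phi_j(x)=\min\{x^2,\eta_jx\},\qquad h_{k,j}=h_{p_{g_k,j}}(f^*,\bar g_k),\qquad I_k=\sum_j\alpha_j\phi_j(h_{k,j}).$$

**Lemma 13.** Under the uniform budget, $\ \mathbb E\sum_kI_k\le C\big(\Lambda+(J+1)\eta_JW\big)$.

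*Proof.* Write $f=f^*$. Condition on $\mathcal H_k$, $g_k=g$ and $j_k=j$, and put $p=p_{g,j}$. Let
$$D_0^2=\mathbb E_{\pi\sim p}\,h^2\big(P_f(\cdot\mid\pi),P_g(\cdot\mid\pi)\big).$$

The pair $z_k$ has law $P_f(\cdot\mid\pi_k)$. So the expected logarithm of the first factor in (5) is $\mathbb E_{\pi\sim p}\mathrm{KL}(P_f\|(P_f+P_g)/2)$. This is at least $D_0^2/16$, by $\mathrm{KL}\ge h^2$ and
$$\big|\sqrt x-\sqrt{(x+y)/2}\big|\ge|\sqrt x-\sqrt y|/4.$$

Write the second factor as $1+\psi$. Then $|\psi|\le\theta d/2\le1/2$, and $\mathbb E[\psi\mid\pi,z]\ge\frac\theta2d(d-\bar c_k)$. Using $\log(1+\psi)\ge\psi-\psi^2$, $\mathbb Ed\le D$ and $\theta D\le\eta_j$, we get
$$\mathbb E\log(1+\psi)\ge\frac\theta2D^2-\frac\theta2D\bar c_k-\frac{\theta^2}4D^2\ge\frac14\phi_j(D)-\frac12\eta_j\bar c_k.$$

By the choice of $\bar q$, we have $\mathrm{TV}(\mathrm{Bin}_{q_f(z)},\mathrm{Bin}_{\bar q(\pi,z)})\le2d(\pi,z)$. Apply Lemma 10(b), and use the triangle inequality through the environment with pair law $P_f$ and count law $\mathrm{Bin}_{\bar q}$. This gives
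$$h_p(f,\bar g)\le8D/v+D_0.$$

The function $\phi_j$ is nondecreasing, and $\phi_j(tx)\le t^2\phi_j(x)$ for $t\ge1$. Hence $\phi_j(h_p(f,\bar g))\le C(D_0^2+\phi_j(D))$. Combining the two factors,
$$\mathbb E[\log b_{f,g,j}\mid\mathcal H_k,g_k=g,j_k=j]\ge c\,\phi_j(h_{k,j})-\eta_j\bar c_k/2.$$
Average over $j$, using $\sum_j\alpha_j\eta_j\le(J+1)\eta_J$. Then sum over $k$, and apply (13) and Lemma 12. ∎

### B.5 Step D: From Forecast Errors to Regret

If $n_{\rm add}<1$, then $\Phi(n_{\rm add})=K$ and there is nothing to prove. Otherwise, let $i$ be the largest integer with $4^i\le n_{\rm add}$. Then
$$0\le i\le J,\qquad2^iW\le K,\qquad r_i\le2r(n_{\rm add}).$$
Put $\beta_j=r_j/\eta_j$. By regularity, $1\le\beta_0\le\dots\le\beta_J$.

Given $\mathcal H_k$ and $g_k$, the policy has law $p_k=\sum_j\alpha_jp_{g_k,j}$. Put $\Gamma_k=V^*_{f^*}-V^*_{\bar g_k}$. Then
$$V^*_{f^*}-V_{f^*}(p_k)=\Gamma_k+\big(V^*_{\bar g_k}-V_{\bar g_k}(p_k)\big)+\big(V_{\bar g_k}(p_k)-V_{f^*}(p_k)\big).$$

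**First term.** We claim that
$$\Gamma_k\le4r_i+2304\,\beta_iI_k/\eta_J.$$
Suppose $\Gamma_k>4r_i$, and let $j$ be the smallest index with $\Gamma_k\ge4\beta_i\eta_j$. Then $j\le i$. Also $j\ge1$, because $\Gamma_k\le1$. Minimality gives $\Gamma_k<8\beta_i\eta_j$.

Since $r_j\le\beta_i\eta_j$, (4) gives $h_{k,j}\ge\eta_j/12$. By (3),
$$I_k\ge\alpha_j\eta_j^2/144\ge\eta_J\eta_j/288.$$
This proves the claim.

**Second term.** By (3) and (4), it is at most $5\sum_j\alpha_j\eta_j\beta_j\le5(J+1)r_J$.

**Third term.** Since $x\le\eta_j+\phi_j(x)/\eta_j$ for $x\ge0$, it is at most
$$\sum_j\alpha_jh_{k,j}\le(J+1)\eta_J+I_k/\eta_J.$$

Now sum over $k$. Using $\eta_J\le r_J\le r_i$ and Lemma 13,
$$\mathrm{Reg}(K)\le C\big((J+1)Kr_i+\beta_i2^J\Lambda+(J+1)\beta_iW\big).$$
Finally,
$$\beta_i2^J\Lambda\le r_J4^J\Lambda\le Kr_i,\qquad\beta_iW=r_i2^iW\le Kr_i.$$
So $\mathrm{Reg}(K)\le C(J+1)K\,r(n_{\rm add})$. Since also $\mathrm{Reg}(K)\le K$, Theorem 3 follows. ∎

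## Appendix C. Proof of Theorem 4

We have $U\le C(1+W)\log K$. If $U>K$, then $n_{\rm mul}\le C\log K$, and the bound follows from (2). So assume $U\le K$.

A complete phase has more than $Un/2\ge K/4$ episodes. Hence there are at most four phases. Write $V^*=V^*_{f^*}$, and let $Y_i(t)$ be the score of copy $i$ after $t$ of its episodes. Call a copy *bad* once $|Y_i(t)-tV^*|>B$ for some $t$.

**Step 1: With perfect sources, a copy is rarely bad.** The quantity $tV^*-Y_i(t)$ is the cumulative regret of the copy plus a martingale. The increments of the martingale have variance at most $1/4$.

By Markov's inequality, the cumulative regret exceeds $16n\,r(n)$ with probability at most $1/16$. By Doob's maximal inequality, the martingale ever exceeds $2\sqrt n\le2n\,r(n)$ in absolute value with probability at most $1/16$. So the copy becomes bad with probability at most $1/8$.

**Step 2: With imperfect sources, most copies are not bad.** Fix a phase and condition on its past. Let $\chi_i$ be the probability that copy $i$ is or becomes bad if it is continued from its current state, with perfect sources, through $n$ episodes. Initially $\chi_i\le1/8$, and $\chi_i=1$ once the copy is bad.

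Suppose copy $i$ plays episode $k$. Choosing the policy and drawing $z_k$ preserve the conditional expectation of $\chi_i$. Drawing $S_k$ increases it by at most $c_k(z_k)$. The other copies are unaffected. Since $1+\chi+c\le(1+\chi)e^c$, the process
$$\exp\Big(-\sum_kc_k(z_k)\Big)\prod_{i=1}^U(1+\chi_i)$$
is a supermartingale, where the sum runs over the completed episodes of the phase. By (13) and Markov's inequality,
$$\mathbb P(\text{more than }U/2\text{ copies become bad})\le(9/8)^U\,2^{-U/2}\,e^{C_0W}\le e^{C_0W-U/5}\le1/K.$$

**Step 3: Regret.** Suppose at least $(U+1)/2$ copies never become bad in a phase, and call them good. We show by induction that they all stay active.

After sweep $t$, every good copy has score within $B$ of $tV^*$. So the $\frac{U+1}2$-th largest active score is at least $tV^*-B$. It is also at most $tV^*+B$, because any $(U+1)/2$ copies include a good one. Therefore no good copy is deactivated, and every surviving copy has score at least $tV^*-3B$.

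It follows that each copy contributes at most $3B+1$ to $\sum_k(V^*-S_k/M)$. Replacing $S_k/M$ by $V_{f^*}(\pi_k)$ changes the expectation of this sum by at most $\omega$. The event in Step 2 occurs in some phase with probability at most $4/K$. Hence
$$\mathrm{Reg}(K)\le4U(3B+1)+4+\omega\le CK\,r(n),$$
using $Un\le K$, $n\,r(n)\ge1$ and $\omega\le U$.

Finally, $n\ge K/(2U)\ge n_{\rm mul}/(C\log K)$. Inequality (2) and $\mathrm{Reg}(K)\le K$ complete the proof. ∎

## References

- A. Appel and V. Kosoy (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
- I. Bogunovic, A. Losalka, A. Krause and J. Scarlett (2021). Stochastic linear bandits robust to adversarial attacks. arXiv:2007.03285.
- I. Bogunovic, Z. Li, A. Krause and J. Scarlett (2022). A robust phased elimination algorithm for corruption-tolerant Gaussian process bandits. arXiv:2202.01850.
- S. Bubeck and N. Cesa-Bianchi (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*.
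- X. Cai and J. Scarlett (2021). On lower bounds for standard and robust Gaussian process bandit optimization. arXiv:2008.08757.
- F. Chen and A. Rakhlin (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- X. Chen, H. Zhong, Z. Yang, Z. Wang and L. Wang (2022). Human-in-the-loop: provably efficient preference-based reinforcement learning with general function approximation. *ICML*.
- P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg and D. Amodei (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- L. Devroye and G. Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Q. Di and Q. Gu (2026). Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243.
- Q. Di, J. He and Q. Gu (2025). Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. *ICML*.
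- D. Foster, N. Golowich and Y. Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- A. Gupta, T. Koren and K. Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. arXiv:1902.08647.
- J. He, D. Zhou, T. Zhang and Q. Gu (2022). Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*.
- Y. Kang, C.-J. Hsieh and T. Lee (2023). Robust Lipschitz bandits to adversarial corruptions. arXiv:2305.18543.
- H. Liu, A. Tajdini, A. Wagenmaker and C.-Y. Wei (2024). Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. arXiv:2410.07533.
- T. Lykouris, V. Mirrokni and R. Paes Leme (2018). Stochastic bandits robust to adversarial corruptions. arXiv:1803.09353.
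- A. Sandroni (2003). The reproducible properties of correct forecasts. *International Journal of Game Theory*.
- M. Shi, Y. Liang, N. Shroff and A. Swami (2026). Regret bounds for reinforcement learning from multi-source imperfect preferences. arXiv:2603.20453.
- V. Vovk, A. Takemura and G. Shafer (2005). Defensive forecasting. *AISTATS*.
- Y. Wang, Q. Liu and C. Jin (2023). Is RLHF more difficult than standard RL? *NeurIPS*.
- C.-Y. Wei, C. Dann and J. Zimmert (2022). A model selection approach for corruption robust reinforcement learning. arXiv:2110.03580.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*.
- C. Ye, W. Xiong, Q. Gu and T. Zhang (2023). Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes. arXiv:2212.05949.
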